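# Data–Computation Tradeoffs in Semi-Amortized Optimization Without an Offline Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory bounds for semi-amortized optimization assume that an offline oracle supplies exact solutions to store. We ask what happens when the solver must build that memory itself. Instances of a smooth convex family, Lipschitz in a $d$-dimensional parameter, arrive at random. Each allows $K$ gradient queries and then disappears. Let $\kappa$ be the condition number at accuracy $\varepsilon$. For small $\varepsilon$ and $K\lesssim\sqrt\kappa$, we prove that the number of instances needed to reach accuracy $\varepsilon$ is of order

$$\varepsilon^{-d}\,(\kappa/K^2)^{\frac{d+1}{d+2}},$$

with no logarithmic gap. The result covers strongly convex, $\beta$-growth and general convex objectives. The exponent lies strictly between the accelerated value $1/2$ and the unaccelerated value $1$, so momentum can be carried between instances, but only in part. The optimal method stores momentum on a coarse grid and iterates on a fine grid. The lower bound holds for all randomized algorithms with unlimited memory and rests on a last-passage percolation estimate. For unconstrained convex problems, we also determine the exact deterministic minimax error for every prescribed sequence of instances in any metric space.

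## 1 Introduction

A solver that repeatedly faces similar problems can store old solutions and use them as warm starts. Pan, Castellano, Shen and Mallada [1] quantify this for convex objectives $f(x;\theta)$ that are Lipschitz in a parameter $\theta\in\mathbb R^d$. On the order of $\varepsilon^{-d}$ stored solutions suffice for accuracy $\varepsilon$, and $K$ online steps of projected gradient descent (PGD) reduce this number.

Their stored solutions come from an exact offline oracle. A deployed solver may have no such oracle. It may be able to evaluate an objective only while that instance is present, and its deadline may be too short to solve any one instance. Everything in its memory then comes from unfinished computations on different problems. We therefore ask:

> *If every instance receives only $K$ gradient queries, how many instances must a solver see before its own memory gives $\varepsilon$-accurate solutions?*

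The obstacle is that acceleration is fragile. Gradient descent can combine gradients from parameters about $\varepsilon$ apart. An accelerated method accumulates the discrepancies, so it needs much closer parameters, and these arrive rarely. We show how much acceleration can nevertheless be retained.

**Table 1.** Number of instances $N(K,\varepsilon)$, up to constants, for small $\varepsilon$ and $K\lesssim\sqrt{\kappa_\varepsilon}$.

| Function class | Condition number $\kappa_\varepsilon$ | Upper and lower bound |
|---|---|---|
| $\mu$-strongly convex, $L$-smooth | $2L/\mu$ | $\varepsilon^{-d}\big(L/(\mu K^2)\big)^{\frac{d+1}{d+2}}$ |
| Convex, smooth, $\beta$-growth | $\asymp\varepsilon^{-\frac{\beta-2}{\beta}}$ | $\varepsilon^{-d}\big(\varepsilon^{-\frac{\beta-2}{\beta}}/K^2\big)^{\frac{d+1}{d+2}}$ |
| Convex, smooth | $\asymp\varepsilon^{-1}$ | $\varepsilon^{-d}\big(\varepsilon^{-1}/K^2\big)^{\frac{d+1}{d+2}}$ |

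**Paper contributions.**

- *An optimal method (Theorem 1(a)).* An accelerated scheme with memory at two resolutions attains every rate in Table 1.
- *A matching lower bound (Theorem 1(b)).* No randomized solver does better, whatever it stores.
- *Suboptimality of recycled warm starts (Proposition 1).* The scheme of [1], fed with its own outputs, needs polynomially more instances.
- *Exact risk for arbitrary streams (Theorem 2; Corollary 1).* The minimax error for a prescribed sequence of parameters equals the value of a flow problem. On a grid visited in lexicographic order, the exponent of the condition number becomes $d/(d+1)$.

Section 2 discusses earlier work and Section 3 gives the model and algorithm. Section 4 states the results, and Section 5 lists their limitations. All proofs are in the appendices.

## 2 Related Literature

**Amortized optimization and learning solution maps.** Our problem class is that of [1]. Its sequel [2] gives tight memory bounds in the strongly convex case. Both take exact offline solutions as given. Dong, Grigas and Gupta [3] learn a solution path by stochastic gradient steps at random parameters, with upper bounds governed by how well a basis approximates the path. Hazan and Megiddo [4] compete with Lipschitz maps from contexts to decisions by running a separate learner at each point of a net. To our knowledge, the minimax complexity of the smooth problem studied here was not known.

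**Acceleration with inexact gradients.** A gradient taken at a nearby parameter is an inexact oracle in the sense of Devolder, Glineur and Nesterov [5]. Their gradient method tolerates oracle error of order $\varepsilon$, while their fast method needs error of order $\varepsilon/\sqrt\kappa$. For $K=1$, running these methods separately in grid cells uses about $\kappa\varepsilon^{-d}$ and $\kappa^{(d+1)/2}\varepsilon^{-d}$ instances, respectively. Theorem 1 improves polynomially on both for every $d\ge1$.

Our elementary step is that of Auslender and Teboulle [6], and restarting under a growth condition goes back to [7]. Coupling one shared sequence with a table of local points is an idea from finite-sum optimization [8, 9]. Here the size of the table is a design variable, and optimizing it produces the new exponent.

**Lower bounds and exact complexity.** We use smoothed maxima of orthogonal linear functions [10, 11], random rotations [12], and Hammersley's method of counting increasing paths [13]. The new step is to show that the information gathered from a random stream spreads no faster than a last-passage process.

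For a single smooth convex function, performance estimation [14, 15] led to the optimized gradient method (OGM) [16], which Drori [17] proved exactly optimal. Recent extensions treat inexactly smooth functions [18] and arbitrary histories of exact gradients of one function [19]. Theorem 2 uses the same duality approach. It allows a different function at each query, with discrepancies bounded by an arbitrary metric.

## 3 Problem Setup

### 3.1 Parameterized convex optimization problem

Let $\Theta=[0,1]^d$ with $d\ge1$, and let $f^\star(\theta)=\min_{x\in\mathcal X}f(x;\theta)$. Unmarked norms are Euclidean, and $[t]_+=\max\{t,0\}$. Write

$$D(\theta,\theta')=L_\Theta\|\theta-\theta'\|_\infty .$$

**Assumption 1.** The set $\mathcal X\subset\mathbb R^{d_{\mathcal X}}$ is compact and convex, with diameter at most $R$. Each $f(\cdot;\theta)$ is convex and $L$-smooth on $\mathcal X$.

**Assumption 2.** For all $x,\theta,\theta'$, we have $|f(x;\theta)-f(x;\theta')|\le D(\theta,\theta')$.

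**Assumption 3.** For given $\beta\ge2$ and $\Phi\ge0$, and all $x,\theta$,

$$f(x;\theta)-f^\star(\theta)\ge\Phi\,\mathrm{dist}\big(x,\arg\min_{\mathcal X} f(\cdot;\theta)\big)^\beta .$$

**Assumption justification.** These are the hypotheses of [1] on a cube of parameters, except that we need no bound on the gradient norm. The choice $\Phi=0$ gives general convex objectives. Strong convexity implies Assumption 3 with $\beta=2$ and $\Phi=\mu/2$. To treat all cases together, put

$$r_\varepsilon=\min\{R,(\varepsilon/\Phi)^{1/\beta}\},\qquad \kappa_\varepsilon=Lr_\varepsilon^2/\varepsilon,$$

with $r_\varepsilon=R$ if $\Phi=0$. Then $\kappa_\varepsilon$ is nonincreasing in $\varepsilon$, and $\kappa_{\varepsilon/2}\le2\kappa_\varepsilon$.

### 3.2 Semi-amortized optimization from a stream

The solver knows $\mathcal X$ and the constants above. An unknown family $f$ is fixed, and then independent uniform parameters $\theta_1,\dots,\theta_N$ arrive. In round $t$, the solver sees $\theta_t$ and makes $K\ge1$ adaptive queries $x\in\mathcal X$. Each returns $f(x;\theta_t)$ and $\nabla_xf(x;\theta_t)$. The solver then receives a test parameter $\theta$, makes $K$ queries at $\theta$, and outputs $\hat x\in\mathcal X$. It may randomize and store anything.

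**Definition 1 (Stream complexity).** $N(K,\varepsilon)$ is the least $N$ for which some solver guarantees

$$\mathbb E\big[f(\hat x;\theta)-f^\star(\theta)\big]\le\varepsilon$$

for every $\theta\in\Theta$ and every $(\mathcal X,f)$ satisfying Assumptions 1–3, in any dimension $d_{\mathcal X}$.

**Algorithm 1 (Two-resolution memory).** Pick $x_0\in\mathcal X$. On the first instance, store

$$w_\Theta=\Pi_{\mathcal X}\big(x_0-\nabla_xf(x_0;\theta_1)/L\big).$$

Put $\varepsilon_j=2^{-j}(LR^2/2+2L_\Theta)$. Epoch $j=1,2,\dots$ has four steps.

1. Let $h=h_j$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ that is at most $\varepsilon_j/(8L_\Theta)$. Let $m=m_j=\lceil(32\kappa_{\varepsilon_j}/K^2)^{1/(d+2)}\rceil$.
2. Partition $\Theta$ into *coarse* cubes $Q$ of side $h$. Each inherits $w_Q$ from the previous coarse cube containing it. Partition $Q$ into $m^d$ *fine* cubes $p$ of side $h/m$. Set $z_Q=y_p=w_Q$ and $k_p=0$.
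3. For each of the next $8m^{d+1}h^{-d}$ instances $\vartheta$, find the cubes with $\vartheta\in p\subset Q$. If $k_p<Km$, repeat the following $K$ times:

$$
\begin{aligned}
&k_p\leftarrow k_p+1,\qquad \tau=\tfrac{2}{k_p+1},\qquad x=(1-\tau)y_p+\tau z_Q,\\
&z_Q\leftarrow\Pi_{\mathcal X}\big(z_Q-\tfrac{k_p}{2L}\nabla_xf(x;\vartheta)\big),\qquad y_p\leftarrow(1-\tau)y_p+\tau z_Q .
\end{aligned}
$$

4. Put $A_p=k_p(k_p+1)/(4L)$ and $W_Q=\sum_{p\subset Q}A_p$. If $W_Q\ge K^2m^{d+2}/(8L)$, call $Q$ *successful* and replace $w_Q$ by $W_Q^{-1}\sum_{p\subset Q}A_py_p$.

At any time, the answer for a parameter in $Q$ is $w_Q$. The algorithm uses no function values and need not know the final accuracy.

## 4 Main results: data–accuracy–computation tradeoff

### 4.1 Random streams

**Theorem 1.** *There are constants $c,C>0$, depending only on $d$, such that the following hold under Assumptions 1–3.*

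*(a) For all $K\ge1$ and $\varepsilon>0$, Algorithm 1 gives*

$$N(K,\varepsilon)\le C\Big(1+\frac{\kappa_\varepsilon}{K^2}\Big)^{\frac{d+1}{d+2}}\left[\Big(\frac{L_\Theta}{\varepsilon}\Big)^d+\log\Big(2+\frac{LR^2}{L_\Theta}\Big)\right].$$

*(b) If $\kappa_\varepsilon/K^2\ge\max\{2^{d+6}24^{d+2},2\beta^2\}$, then*

$$N(K,\varepsilon)\ge c\,\Big(\frac{\kappa_\varepsilon}{K^2}\Big)^{\frac{d+1}{d+2}}\Big(\frac{L_\Theta}{\varepsilon}\Big)^d .$$

*The lower bound also holds if the solver sees all parameters in advance and its error is averaged over a uniform test parameter. For $\beta=2$, the hard objectives are $2\Phi$-strongly convex.*

**Matching bounds.** The additive logarithm in (a) does not depend on $\varepsilon$. Once $(L_\Theta/\varepsilon)^d$ exceeds it, the two bounds agree up to a factor depending only on $d$.

**The cost of a short deadline.** In this regime, the total number of gradient queries is

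$$K\cdot N(K,\varepsilon)\asymp\Big(\frac{L_\Theta}{\varepsilon}\Big)^d\cdot\sqrt{\kappa_\varepsilon}\cdot\Big(\frac{\sqrt{\kappa_\varepsilon}}{K}\Big)^{\frac d{d+2}} .$$

The first factor counts the points of a net. The second is the cost of halving the error at one such point with an accelerated method. The third is the price of splitting that work among randomly arriving instances.

**Transition in $K$.** At $K\asymp\sqrt{\kappa_\varepsilon}$, part (a) gives $O((L_\Theta/\varepsilon)^d)$ instances. The solver then builds an $\varepsilon$-accurate lookup table from a constant number of instances per entry, as an exact oracle would.

### 4.2 Recycled warm starts

The direct way to remove the oracle from [1] is to store the outputs of PGD. Call a solver *recycled PGD* if it starts each instance at a convex combination of $0\in\mathcal X$ and earlier iterates, takes $K$ PGD steps of size $1/L$, and outputs an iterate. The combination may be chosen by any rule, including nearest-neighbor retrieval.

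**Proposition 1.** *If $\kappa_\varepsilon\ge\max\{64K,2\beta^2\}$, every recycled PGD solver meeting the guarantee of Definition 1 needs*

$$N\ge\frac{\kappa_\varepsilon}{64K}\Big(\frac{L_\Theta}{8\varepsilon}\Big)^d .$$

For example, take convex objectives with $d=K=1$. The minimax error after $N$ instances is of order $N^{-3/5}$, while recycled PGD has error $\Omega(N^{-1/2})$.

### 4.3 Arbitrary streams

Now let $(\Theta,D)$ be any metric space. Fix $\theta_1,\dots,\theta_n$, allowing repetitions, and write $D_{ij}=D(\theta_i,\theta_j)$. A deterministic solver knows this sequence. It makes its $i$-th query at parameter $\theta_i$ for $i<n$, and outputs a point for $\theta_n$. Repetitions model several queries per instance.

In this subsection, the objectives are convex and $L$-smooth on all of $\mathbb R^{d_{\mathcal X}}$, with $d_{\mathcal X}\ge2n$. They satisfy Assumption 2, and $f(\cdot;\theta_n)$ has a minimizer of norm at most $R$. Let $\mathcal E$ be the minimax optimality gap of the output.

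A *flow* consists of numbers $a_j\ge0$ and $\varphi_{ij}\ge0$, for $i<j$. Put $A_j=a_j+\sum_{i<j}\varphi_{ij}$. The flow is *admissible* if

$$A_i=\sum_{j>i}\varphi_{ij}\ \text{ and }\ La_i^2\le2A_i\quad(i<n),\qquad La_n^2\le A_n,\qquad A_n>0 .$$

**Theorem 2 (Exact minimax error).** *For every sequence of parameters,*

$$\mathcal E=\min_{\text{admissible flows}}\ \frac{R^2/2+\sum_{i<j}\varphi_{ij}D_{ij}+\sum_ia_iD_{in}}{A_n}.\tag{1}$$

*Equivalently, $\mathcal E$ is the supremum of $b_n-s_n$ over $b\in\mathbb R^n$ and $s\in(0,\infty)^n$ satisfying*

$$b_j-D_{ij}\le b_i-2s_i\quad(i<j),\qquad\sum_i\frac{[b_i-D_{in}]_+^2}{s_i}\le2LR^2.\tag{2}$$

*For an optimal flow, the following method attains $\mathcal E$ by outputting $x_n$. Starting from $z_0=0$, with $g_j=\nabla_xf(x_j;\theta_j)$, set*

$$x_j=\frac{a_jz_{j-1}+\sum_{i<j}\varphi_{ij}y_i}{A_j},\qquad y_j=x_j-\frac{g_j}L,\qquad z_j=z_{j-1}-a_jg_j.\tag{3}$$

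*If $A_j=0$, take $x_j=0$.*

**The flow as a retrieval rule.** The number $\varphi_{ij}$ is the weight with which instance $j$ retrieves the point stored by instance $i$. Retrieving more weight permits a larger step $a_j$, at a cost of $D_{ij}$ per unit. If all parameters coincide, the largest admissible flow along $1\to2\to\dots\to n$ gives OGM [16], and $\mathcal E$ is Drori's exact bound [17].

We can apply Theorem 2 to the grid sampler of [1], replacing each exact solve by one gradient query.

**Corollary 1.** *Take $\Theta$ and $D$ as in Section 3. Query each of the $N=H^d$ points of $\{1/H,\dots,1\}^d$ once, with test parameter $0$. Put $\sigma=L_\Theta/H$, and suppose that $\nu=(LR^2/\sigma)^{1/(d+2)}$ lies in $[1,H]$. Then $\mathcal E\ge\nu\sigma/4$ for every order of the queries, and $\mathcal E\le7\nu\sigma$ for the lexicographic order.*

Setting $\nu\sigma\asymp\varepsilon$ gives $N\asymp(L_\Theta/\varepsilon)^d(LR^2/\varepsilon)^{d/(d+1)}$. Relative to this ordered sweep, random arrivals replace $d$ by $d+1$ in the exponent of the condition number.

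### 4.4 Proof framework

**$\mathcal O(\cdot)$ proof.** A fine cube receives $m$ instances and accumulates weight of order $K^2m^2/L$. It pays for $m$ changes of objective, each of size $L_\Theta h/m$. The $m^d$ fine cubes in a coarse cube share $z_Q$, so their weights add, while the initial distance $r$ to a minimizer is charged once. The resulting error is

$$O\Big(\frac{Lr^2}{K^2m^{d+2}}+L_\Theta h\Big)$$

after $O(m^{d+1}h^{-d})$ instances. Making both terms of order $\varepsilon$ gives the exponent.

**$\Omega(\cdot)$ proof.** We place a stack of hidden orthogonal directions at each point of a fine grid. An instance uncovers $O(K)$ further levels near its parameter. Progress transfers to other parameters with a loss proportional to distance. The uncovered depth is therefore bounded by the best score of a time-ordered path that gains a reward at each instance and pays for its length. This score grows only linearly in $N$.

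## 5 Conclusion, Limitations, and Future Work

A solver can build an accurate memory without finishing any instance. Theorem 1 determines how many random instances this takes, and Theorem 2 gives an exactly optimal retrieval rule for any known schedule.

**Limitations and future work.** The lower bounds require a large decision dimension, and the constants in Theorem 1 depend exponentially on $d$. We do not prove matching bounds for $K\gtrsim\sqrt{\kappa_\varepsilon}$. Assumption 2 controls only function values, so families with smoother dependence on $\theta$ may be easier. In the regime of Table 1, Algorithm 1 stores $O((L_\Theta/\varepsilon)^d(\kappa_\varepsilon/K^2)^{d/(d+2)})$ vectors while learning, although its final table has only $O((L_\Theta/\varepsilon)^d)$ entries. We do not know whether the extra working memory is necessary.

## Appendix A. Proof of Theorem 1(a)

We first recall the standard inequality for one accelerated step.

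**Lemma 1.** *Let $\phi$ be convex and $L$-smooth on $\mathcal X$, and let $y,z,u\in\mathcal X$. Suppose $A\ge0$, $a>0$ and $A^+:=A+a\ge La^2$. With $\tau=a/A^+$, put*

$$x=(1-\tau)y+\tau z,\qquad z^+=\Pi_{\mathcal X}(z-a\nabla\phi(x)),\qquad y^+=(1-\tau)y+\tau z^+.$$

*Then*

$$A^+(\phi(y^+)-\phi(u))+\tfrac12\|z^+-u\|^2\le A(\phi(y)-\phi(u))+\tfrac12\|z-u\|^2.$$

*Proof.* Let $\ell\le\phi$ be the linearization of $\phi$ at $x$. Since $y^+-x=\tau(z^+-z)$ and $LA^+\tau^2\le1$, smoothness gives

$$A^+\phi(y^+)\le A\ell(y)+a\ell(z^+)+\tfrac12\|z^+-z\|^2.$$

The point $z^+$ minimizes the $1$-strongly convex function $a\ell+\frac12\|\cdot-z\|^2$ on $\mathcal X$. The last two terms are therefore at most $a\ell(u)+\frac12\|u-z\|^2-\frac12\|u-z^+\|^2$. Now use $\ell\le\phi$. ∎

**Lemma 2.** *Suppose $Q$ is successful in an epoch. Let $w$ and $w^+$ be its stored points before and after that epoch. For every $\theta\in Q$ and $u\in\mathcal X$,*

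$$f(w^+;\theta)-f(u;\theta)\le\frac{4L\|w-u\|^2}{K^2m^{d+2}}+4L_\Theta h .$$

*Proof.* Put $\Delta(y;\vartheta)=f(y;\vartheta)-f(u;\vartheta)$. This is $2L_\Theta$-Lipschitz in $\vartheta$. Let $\vartheta_p$ be the last parameter processed in the fine cube $p$, initially any point of $p$. With the current weights $A_p=k_p(k_p+1)/(4L)$, consider

$$\Psi=\sum_{p\subset Q}A_p\,\Delta(y_p;\vartheta_p)+\tfrac12\|z_Q-u\|^2 .$$

Initially $\Psi=\frac12\|w-u\|^2$. Each gradient step satisfies Lemma 1 with $a=k_p/(2L)$, so it does not increase $\Psi$.

Replacing $\vartheta_p$ by a new arrival increases $\Psi$ by at most $2L_\Theta(h/m)A_p$. This happens at most $m$ times for each $p$, and $A_p$ never decreases. At the end of the epoch, therefore,

$$\Psi\le\tfrac12\|w-u\|^2+2L_\Theta hW_Q.$$

Also $\Delta(y_p;\theta)\le\Delta(y_p;\vartheta_p)+2L_\Theta h$. By convexity,

$$\Delta(w^+;\theta)\le\frac{\|w-u\|^2}{2W_Q}+4L_\Theta h.$$

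The definition of success completes the proof. ∎

**Probability of success.** The number of arrivals in a fine cube is binomial with mean $8m$. By Chernoff's bound, it is below $m$ with probability at most $e^{-49m/16}<1/16$. By Markov's inequality, with probability at least $7/8$, at least half of the fine cubes of $Q$ receive $m$ or more arrivals. Each of these has $A_p\ge K^2m^2/(4L)$, so $Q$ is successful. Success depends only on the arrivals of the current epoch.

**Error after each epoch.** Fix $\theta$, and let $E_j$ be the optimality gap of its stored answer after epoch $j$. We show by induction that $\mathbb EE_j\le\varepsilon_j$. Lemma 1 with $A=0$ and $a=1/L$, followed by Assumption 2, gives $E_0\le LR^2/2+2L_\Theta=\varepsilon_0$.

Let $w$ be the stored answer before epoch $j$, and let $u$ be the minimizer of $f(\cdot;\theta)$ nearest to $w$. Assumptions 1 and 3 and Jensen's inequality give

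$$\mathbb E\|w-u\|^2\le\min\{R^2,(2\varepsilon_j/\Phi)^{2/\beta}\}\le2r_{\varepsilon_j}^2 .$$

If the cube containing $\theta$ is unsuccessful, then $E_j=E_{j-1}$. This event is independent of $E_{j-1}$. Hence, by Lemma 2,

$$\mathbb EE_j\le\frac{2\varepsilon_j}8+\frac{8\kappa_{\varepsilon_j}\varepsilon_j}{K^2m_j^{d+2}}+4L_\Theta h_j\le\frac{\varepsilon_j}4+\frac{\varepsilon_j}4+\frac{\varepsilon_j}2=\varepsilon_j .$$

**Number of instances.** Let $J$ be the first index with $\varepsilon_J\le\varepsilon$. If $J=0$, one instance suffices. Otherwise $\varepsilon_J>\varepsilon/2$, so $m_j\le\lceil(64\kappa_\varepsilon/K^2)^{1/(d+2)}\rceil$ for all $j\le J$.

At most $\log_2(2+LR^2/L_\Theta)$ epochs have $h_j=1$. In the others, $h_j^{-1}\le16L_\Theta/\varepsilon_j$, so their values of $h_j^{-d}$ sum to at most $2(32L_\Theta/\varepsilon)^d$. The total $1+\sum_{j=1}^J8m_j^{d+1}h_j^{-d}$ thus satisfies the stated bound. ∎

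## Appendix B. The hard functions

The lower bounds in Theorems 1 and 2 use the same construction. Let $(v_i)_{i\in I}$ be finitely many orthonormal vectors. Take $\Lambda>0$ and $s_i>0$, and put $\gamma_i=\sqrt{2\Lambda s_i}$. Let each $b_i:\Theta\to\mathbb R$ be $1$-Lipschitz for $D$. For $S\subset I$, define

$$\ell_i(x;\theta)=\gamma_i\langle v_i,x\rangle+b_i(\theta),\qquad F_S(x;\theta)=\max_{\pi\in\mathbb R_+^S,\ \sum_i\pi_i\le1}\ \sum_{i\in S}\big(\pi_i\ell_i(x;\theta)-s_i\pi_i^2\big).$$

Write $F=F_I$.

**Lemma 3.**

1. *$F$ is convex and $\Lambda$-smooth in $x$, and it satisfies Assumption 2.*
2. *$F\ge0$, and $F\ge\ell_i-s_i$ for every $i$. Moreover, $F(\cdot;\theta)$ vanishes at a point $u(\theta)$ with $\|u(\theta)\|^2=\sum_i[b_i(\theta)]_+^2/(2\Lambda s_i)$.*
3. *Suppose that, at $(x,\theta)$, some index $i$ satisfies $\ell_j\le\ell_i-2s_i$ for all $j\notin S$. Then $F$ and $F_S$ have the same value and $x$-gradient at $(x,\theta)$.*

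*Proof.* For $g=\sum_i\pi_i\gamma_iv_i$, we have $\sum_is_i\pi_i^2=\|g\|^2/(2\Lambda)$. Thus $F(\cdot;\theta)$ is the conjugate of a closed $\Lambda^{-1}$-strongly convex function of $g$. It is therefore $\Lambda$-smooth, and its gradient is the maximizing $g$. Assumption 2 follows from $\sum_i\pi_i\le1$.

For the second claim, take $\pi=0$ or a coordinate vector. At $u(\theta)=-\sum_i[b_i(\theta)]_+v_i/\gamma_i$, every $\ell_i$ is nonpositive, so $F=0$.

For the third claim, suppose that the maximizer has $\pi_j>0$ for some $j\notin S$. Moving mass from $j$ to $i$ changes the objective at rate $\ell_i-2s_i\pi_i-\ell_j+2s_j\pi_j>0$, a contradiction. The maximizer is thus supported in $S$, and it is also the maximizer for $F_S$. ∎

To impose Assumption 3, put $r=r_\varepsilon$ and

$$\psi(x)=2^{\beta-2}\Phi\|x\|^\beta .$$

By [20, Lemma 4], the Bregman divergence of $\|\cdot\|^\beta$ between $x$ and $y$ is at least $2^{2-\beta}\|x-y\|^\beta$. First-order optimality then shows that the sum of $\psi$ and any differentiable convex function satisfies Assumption 3 on any compact convex set. If $\kappa_\varepsilon\ge2\beta^2$, then on the ball $\|x\|\le r/2$,

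$$0\le\psi\le\frac{\Phi r^\beta}4\le\frac\varepsilon4,\qquad\|\nabla^2\psi\|\le\beta^2\Phi r^{\beta-2}\le\frac{\beta^2L}{\kappa_\varepsilon}\le\frac L2.\tag{4}$$

## Appendix C. Proof of Theorem 1(b)

Set

$$m=\left\lfloor\Big(\frac{\kappa_\varepsilon}{2^{d+6}K^2}\Big)^{\frac1{d+2}}\right\rfloor\ge24,\qquad\sigma=\frac{4\varepsilon}m,\qquad\delta=\frac\sigma K .$$

It suffices to show that every solver fails when

$$N\le\frac{m^{d+1}}{48}\Big(\frac{L_\Theta}{32\varepsilon}\Big)^d.\tag{5}$$

**Step 1: The family.** Let $\Gamma=\Theta\cap(\sigma/L_\Theta)\mathbb Z^d$. Every parameter is within $D$-distance $\sigma$ of $\Gamma$. Let $I=\Gamma\times\{1,\dots,4K(N+1)+1\}$. The *depth* of an index $i=(p,l)$ at $\theta$ is

$$e_i(\theta)=l\delta+D(p,\theta).$$

Apply Appendix B with $\Lambda=L/2$, $s_i=\delta/4$ and $b_i=4\varepsilon-e_i$. Every $\gamma_i$ then equals $\gamma=\sqrt{L\delta}/2$. Let $(v_i)$ be a uniformly random orthonormal system, independent of the stream. Take $\mathcal X=\{x:\|x\|\le r/2\}$ and $f=F+\psi$. Assumptions 1–3 hold by Appendix B, and $f$ is $2\Phi$-strongly convex when $\beta=2$.

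If $b_{(p,l)}(\theta)>0$, then $l<Km$ and $D(p,\theta)<m\sigma$. There are at most $Km(2m)^d$ such indices. Therefore

$$\|u(\theta)\|^2\le Km(2m)^d\,\frac{16\varepsilon^2}{L\delta/4}=\frac{2^{d+4}m^{d+2}K^2\varepsilon}{L}\le\frac{r^2}4 .$$

Thus $u(\theta)\in\mathcal X$, and (4) gives

$$f(x;\theta)-f^\star(\theta)\ge F(x;\theta)-\varepsilon/4\qquad\text{for all }x\in\mathcal X,\ \theta\in\Theta.\tag{6}$$

**Step 2: The uncovered indices.** Fix a test parameter $\theta$ and put $\theta_{N+1}=\theta$. Define $G_0=0$ and

$$G_t(\vartheta)=\max\big\{G_{t-1}(\vartheta),\ G_{t-1}(\theta_t)+4\sigma-D(\theta_t,\vartheta)\big\}.$$

Each $G_t$ is $1$-Lipschitz for $D$, and $0\le G_t\le4\sigma t$. Put $S_t=\{(p,l)\in I:l\delta\le G_t(p)\}$. For $1\le t\le N+1$ and $0\le k\le K$, put

$$\lambda_{t,k}=G_{t-1}(\theta_t)+2\sigma+2k\delta,\qquad S_{t,k}=S_{t-1}\cup\{i\in I:e_i(\theta_t)\le\lambda_{t,k}\}.$$

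Since $K\delta=\sigma$, we have $S_{t-1}\subset S_{t,0}\subset\dots\subset S_{t,K}=S_t$. These sets depend only on the parameters. We claim that

$$\text{some }i\notin S_{t,k}\text{ satisfies }e_i(\theta_t)\le\lambda_{t,k}+\delta.\tag{7}$$

Choose $q\in\Gamma$ with $D(q,\theta_t)\le\sigma$. Let $l$ be the least integer with $l\delta+D(q,\theta_t)>\lambda_{t,k}$. Since $2\sigma\le\lambda_{t,k}\le4\sigma(N+1)$, the index $i=(q,l)$ belongs to $I$. Its depth at $\theta_t$ lies in $(\lambda_{t,k},\lambda_{t,k}+\delta]$. Finally, $l\delta>G_{t-1}(\theta_t)+\sigma\ge G_{t-1}(q)$, so $i\notin S_{t-1}$. This proves (7).

**Step 3: Other indices remain hidden.** Condition on all parameters and on the solver's random seed. We may assume that the solver chooses points of $\mathcal X$ after any sequence of answers. Consider a simulated run in which query $k$ of round $t$ is answered using $F_{S_{t,k}}+\psi$.

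In this run, query $k$ of round $t$ is a function of the vectors indexed by $S_{t,k-1}$. The output is a function of those indexed by $S_{N+1,K}$. Let $x$ be one of these points and $S$ its index set. Given $(v_i)_{i\in S}$, each remaining $v_j$ is uniform on the unit sphere of their orthogonal complement. Hence

$$\mathbb E\langle v_j,x\rangle^2\le\frac{r^2}{d_{\mathcal X}-|I|}.$$

There are at most $(K(N+1)+1)|I|$ such pairs $(x,j)$. Take $d_{\mathcal X}$ sufficiently large, independently of the parameters. By Chebyshev's inequality and a union bound, with conditional probability at least $3/4$,

$$\gamma|\langle v_j,x\rangle|\le\delta/4\quad\text{for all these pairs.}\tag{8}$$

Assume (8), and consider query $k$ of round $t$. Take the index $i\notin S_{t,k-1}$ given by (7). Every $j\notin S_{t,k}$ has

$$e_j(\theta_t)>\lambda_{t,k-1}+2\delta\ge e_i(\theta_t)+\delta .$$

Neither $i$ nor $j$ lies in $S_{t,k-1}$, so (8) gives $\ell_i-\ell_j\ge\delta/2=2s_i$ at this query. By Lemma 3, the simulated answer is the true answer. By induction over the queries, the two runs coincide.

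For the output, take the index $i\notin S_{N+1,K}$ given by (7). Since $\delta\le\sigma\le\varepsilon/6$,

$$F(\hat x;\theta)\ge\ell_i(\hat x;\theta)-\frac\delta4\ge4\varepsilon-G_N(\theta)-4\sigma-\frac{3\delta}2\ge3\varepsilon-G_N(\theta).$$

When (8) fails, we still have $F\ge0$. Removing the conditioning and using (6), we obtain

$$\mathbb E\big[f(\hat x;\theta)-f^\star(\theta)\big]\ge\frac34\big(3\varepsilon-\mathbb EG_N(\theta)\big)-\frac\varepsilon4.\tag{9}$$

**Step 4: The last-passage estimate.** Unrolling the recursion shows that $G_N(\theta)$ is the maximum of

$$4\sigma k-D(\theta_{t_1},\theta_{t_2})-\dots-D(\theta_{t_{k-1}},\theta_{t_k})-D(\theta_{t_k},\theta)$$

over all $1\le t_1<\dots<t_k\le N$. The empty path has score $0$.

Let $\xi=d/(4\sigma)$. Using $d!\le e\sqrt d\,(d/e)^d$, we have

$$\zeta:=e^{4\sigma\xi}\int_{\mathbb R^d}e^{-\xi L_\Theta\|y\|_\infty}\,dy=e^d\,d!\,\Big(\frac{2}{\xi L_\Theta}\Big)^d\le e\sqrt d\,\Big(\frac{8\sigma}{L_\Theta}\Big)^d .$$

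Bound $e^{\xi G_N(\theta)}$ by the corresponding sum over all paths. In each term, integrate out $\theta_{t_1},\dots,\theta_{t_k}$ in that order. This gives

$$\mathbb Ee^{\xi G_N(\theta)}\le\sum_{k=0}^N\binom Nk\zeta^k\le e^{N\zeta}.$$

By Jensen's inequality and (5),

$$\mathbb EG_N(\theta)\le\frac{N\zeta}\xi\le12\sigma N\Big(\frac{8\sigma}{L_\Theta}\Big)^d\le\varepsilon .$$

Thus the right side of (9) is at least $5\varepsilon/4$ for every $\theta$. The law of the family does not depend on $\theta$. Averaging over a uniform $\theta$ and then fixing a suitable system $(v_i)$ gives one family on which the solver's average error exceeds $\varepsilon$. Step 3 conditioned on all parameters, so the argument also covers solvers that see them in advance. ∎

## Appendix D. Proof of Proposition 1

Fix $\theta$, let $r=r_\varepsilon$ and $\mathcal X=[0,r/2]$, and put

$$f(x;\vartheta)=\psi(x)-\frac{2x}r\,[4\varepsilon-D(\vartheta,\theta)]_+ .$$

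Assumptions 1–3 follow from Appendix B and $0\le2x/r\le1$. Comparing with $x=r/2$ and using (4),

$$f(\hat x;\theta)-f^\star(\theta)\ge4\varepsilon(1-2\hat x/r)-\varepsilon/4 .$$

Expected error at most $\varepsilon$ therefore requires $\mathbb E\hat x\ge r/4$.

Taking convex combinations does not increase the largest point computed so far. Since $\psi'\ge0$, a PGD step increases it only if $D(\vartheta,\theta)<4\varepsilon$, and then by at most $8\varepsilon/(rL)=8r/\kappa_\varepsilon$. A random instance meets this condition with probability at most $(8\varepsilon/L_\Theta)^d$. Including the test round, we get

$$\frac r4\le\mathbb E\hat x\le\frac{8rK}{\kappa_\varepsilon}\Big(1+N\Big(\frac{8\varepsilon}{L_\Theta}\Big)^d\Big).$$

The claim follows from $\kappa_\varepsilon\ge64K$. ∎

## Appendix E. Proof of Theorem 2

Let $V$ be the infimum of the objective in (1), and let $P$ be the supremum of $b_n-s_n$ under (2). The flow whose only nonzero entry is $a_n=1/L$ is admissible, so $V<\infty$. We prove $P\le\mathcal E\le V\le P$.

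**Complexity upper bound.** For a pair $(x,\vartheta)$, write

$$g=\nabla_xf(x;\vartheta),\qquad y=x-g/L,\qquad c=f(x;\vartheta)-\|g\|^2/(2L),$$

and use primes for a second pair. Put $w=x-(g-g')/L$. Convexity, Assumption 2 and smoothness give

$$f(x';\vartheta')+\langle g',w-x'\rangle-D(\vartheta,\vartheta')\le f(w;\vartheta)\le f(x;\vartheta)+\langle g,w-x\rangle+\tfrac L2\|w-x\|^2 .$$

After rearranging,

$$c'-c\le\langle g',y'-y\rangle+D(\vartheta,\vartheta').\tag{10}$$

Run (3) with an admissible flow, and let $c_j$ correspond to $(x_j,\theta_j)$. The quantities $g_n,y_n,z_n$ are used only in the analysis. Let $u$ minimize $f(\cdot;\theta_n)$, with $\|u\|\le R$ and value $f^\star$.

Take $(x_j,\theta_j)$ as the primed pair in (10). Apply the inequality against $(x_i,\theta_i)$ with weight $\varphi_{ij}$, and against $(u,\theta_n)$ with weight $a_j$. With $T_j=\sum_{i<j}\varphi_{ij}D_{ij}+a_jD_{jn}$, the sum is

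$$
\begin{aligned}
A_jc_j-\sum_{i<j}\varphi_{ij}c_i-a_jf^\star
&\le a_j\langle g_j,z_{j-1}-u\rangle-\frac{A_j}L\|g_j\|^2+T_j\\
&=\tfrac12\|z_{j-1}-u\|^2-\tfrac12\|z_j-u\|^2+\Big(\frac{a_j^2}2-\frac{A_j}L\Big)\|g_j\|^2+T_j .
\end{aligned}
$$

Sum over $j$. By flow conservation, $\sum_ja_j=A_n$, and the left sides sum to $A_n(c_n-f^\star)$. The coefficient of $\|g_j\|^2$ is nonpositive for $j<n$ and at most $-A_n/(2L)$ for $j=n$. Hence

$$A_n\big(f(x_n;\theta_n)-f^\star\big)\le R^2/2+\sum_jT_j .$$

This proves $\mathcal E\le V$.

**Complexity lower bound.** Let $(b,s)$ satisfy (2). Use Appendix B with $I=\{1,\dots,n\}$, $\Lambda=L$ and $b_i(\vartheta)=b_i-D(\theta_i,\vartheta)$. By Lemma 3, $F(\cdot;\theta_n)$ attains its minimum $0$ at a point of norm at most $R$.

After the solver chooses $x_i$, choose a unit vector $v_i$ orthogonal to $x_1,\dots,x_i,v_1,\dots,v_{i-1}$. This is possible because $d_{\mathcal X}\ge2n$. If $i<n$, answer using $F_{\{1,\dots,i\}}$.

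In the completed construction, at $(x_i,\theta_i)$ we have $\ell_i=b_i$ and $\ell_j=b_j-D_{ij}\le\ell_i-2s_i$ for every $j>i$. By Lemma 3, all answers agree with $F$, and $F(x_n;\theta_n)\ge b_n-s_n$. Hence $P\le\mathcal E$.

**Duality.** The constraints (2) are convex on the domain $s>0$. They hold strictly at $s_i=1$, $b_i=-3i$. Since $P$ is finite, Slater's theorem gives multipliers $\varphi_{ij}\ge0$ and $\lambda\ge0$ for which the supremum of the Lagrangian equals $P$.

For $i<n$, put $A_i=\sum_{j>i}\varphi_{ij}$ and $\omega_i=2A_i$. Put $A_n=\omega_n=1$ and $a_j=A_j-\sum_{i<j}\varphi_{ij}$. Then $\sum_ja_j=1$, and the Lagrangian is

$$2\lambda LR^2+\sum_{i<j}\varphi_{ij}D_{ij}+\sum_i\Big(a_ib_i-\omega_is_i-\lambda\frac{[b_i-D_{in}]_+^2}{s_i}\Big).$$

Its supremum is finite, which forces $a_i\ge0$ for all $i$ and $\lambda>0$. Maximizing the $i$-th summand over $b_i$ gives

$$a_iD_{in}+\Big(\frac{a_i^2}{4\lambda}-\omega_i\Big)s_i .$$

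Finiteness over $s_i>0$ forces $a_i^2\le4\lambda\omega_i$. Therefore

$$P=2\lambda LR^2+\sum_{i<j}\varphi_{ij}D_{ij}+\sum_ia_iD_{in}.$$

Dividing $a$ and $\varphi$ by $4\lambda L$ gives an admissible flow whose objective in (1) equals $P$. Thus $V\le P$, and the infimum is attained. ∎

## Appendix F. Proof of Corollary 1

**Complexity lower bound.** Take $m=\lfloor\nu\rfloor$, and set $b_i=m\sigma$ and $s_i=\sigma/2$ for all $i$. Distinct parameters in the sequence have $D_{ij}\ge\sigma$, so the first constraint in (2) holds in any order. At most $(m-1)^d+1\le m^d$ indices have $D_{in}<m\sigma$. The sum in (2) is therefore at most $2m^{d+2}\sigma\le2LR^2$. Hence $\mathcal E\ge(m-\frac12)\sigma\ge\nu\sigma/4$.

**Complexity upper bound.** Take $m=\lceil\nu\rceil\le H$. The subgrid $\{1/H,\dots,m/H\}^d$ splits into $m^{d-1}$ rows along the last coordinate, each visited in increasing order. At the $k$-th point of a row, set $a=k/L$, and send all accumulated flow to the next point. From the last point of each row, send it to node $n$. Set all other entries to zero.

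The $k$-th point of a row has $A=k(k+1)/(2L)$, so the flow is admissible and $A_n\ge m^{d+1}/(2L)$. Each unit of flow enters within distance $m\sigma$ of the test parameter and travels a distance of at most $2m\sigma$. By (1),

$$\mathcal E\le\frac{LR^2}{m^{d+1}}+3m\sigma\le7\nu\sigma .\qquad∎$$
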